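# MAJORIZING MEASURES AND THE UNIFORM CENTRAL LIMIT THEOREM FOR MARTINGALE DIFFERENCE ARRAYS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bae, Jun and Levental [2] studied the uniform CLT for martingale difference arrays by chaining with majorizing measures. We ask when majorizing measures are necessary. For any finite family of integrable martingales, we bound the expected maximum from above by a majorizing measure functional of the truncated quadratic variations. We bound it from below by the same functional of any nonrandom scale of Hilbertian distances that these variations dominate. The bounds match when the variations are comparable to such a scale, and they give a comparison theorem in the convex order. For countable classes, under a Lindeberg condition on the envelope and convergence of the conditional covariances, we obtain a sufficient condition for the uniform CLT. It is also necessary if the summands in each row are independent, or if the variations are comparable to nonrandom scales with probability tending to one.

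*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 60G42, 60E15.

*Key words and phrases.* central limit theorem, martingale difference array, majorizing measure, truncated quadratic variation, convex order.

## 1. Introduction and the main results

Bae, Jun and Levental [2] considered the uniform CLT for a martingale difference array indexed by a class $\mathcal F$. They assume that the conditional variances of the increments are bounded by a nonrandom squared metric, build a majorizing measure from a bracketing condition, and chain with Freedman's inequality. Related sufficient conditions and upper bounds appear in Levental [10], Nishiyama [13], and Block, Dagan and Rakhlin [6].

Under independence, majorizing measures also give lower bounds. This is due to Talagrand [16] for Gaussian processes, to Bednorz and Latała [3] for Rademacher sums, and to Bednorz and Martynek [4] for infinitely divisible processes. See also Talagrand [17]. New proofs were recently found by Zadik [22], Liu and Zadik [12], and Bednorz *et al.* [5], and Pathak and Zhivotovskiy [15] treat laws whose translates have quadratic relative entropy.

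These arguments use independence or regularity of the joint law, and a general martingale has neither. The vector Burkholder–Davis–Gundy inequality of Yaroslavtsev [21] requires a UMD space, so it gives no dimension free bound in the supremum norm. In this paper we prove upper and lower bounds for martingales with arbitrary integrable differences, using only the variations of pairs of them. We then apply the bounds to the CLT.

Let $\mathcal F$ be a finite set and $(\mathcal E_j)_{0\le j\le n}$ a filtration, and write $E_j=E(\,\cdot\,|\mathcal E_j)$. For $f\in\mathcal F$, let $V_j(f)$ be integrable martingale differences and put $S_k(f)=\sum_{j\le k}V_j(f)$. With $\psi(x)=x^2/(1+x^2)$, define the *truncated variation* $\Phi=(\Phi_q)_{q\in\mathbb Z}$ by
$$\Phi_q=\sum_{j=1}^n(\kappa_{jq}+E_{j-1}\kappa_{jq}),\qquad \kappa_{jq}(f,g)=\psi\big(2^q(V_j(f)-V_j(g))\big).$$
The same sum over $j\le k$ is denoted by $\Phi^{(k)}$. We write $a\preceq b$ if $a\le Cb$ for an absolute constant $C$, and $\operatorname{osc}_{\mathcal G}x=\sup_{f,g\in\mathcal G}|x(f)-x(g)|$.

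The next definition is a Hilbertian version of Talagrand's families of distances [17].

**Definition 1.** A *scale* on a set $\mathcal F$ is a sequence $\varphi=(\varphi_q)_{q\in\mathbb Z}$ such that $\varphi_q\le\varphi_{q+1}\le4\varphi_q$ and $\varphi_q(f,g)=\|F_q(f)-F_q(g)\|^2$ for some maps $F_q$ into Hilbert spaces. An inequality between scales is required for all $q$, $f$ and $g$.

We have $\psi(x)\le\psi(2x)\le4\psi(x)$ and
$$\psi(x-y)=\frac14\int|e^{itx}-e^{ity}|^2e^{-|t|}\,dt,\qquad \sum_{q\in\mathbb Z}2^{-q}\psi(2^qx)\le3|x|.\tag{1}$$
The last bound follows from $\psi(x)\le x^2\wedge1$. Hence $\Phi$ is almost surely a scale, and $E\Phi$ is a scale.

**Definition 2.** For a scale $\varphi$ and a probability measure $\mu$ on a finite set $\mathcal F$, let
$$h_q(f;\mu,\varphi)=-\log\int e^{-\varphi_q(f,g)}\mu(dg),\qquad I_r(f;\mu,\varphi)=\sum_{q\ge r}2^{-q}h_q(f;\mu,\varphi).$$
The sum over all $q\in\mathbb Z$ is denoted by $I(f;\mu,\varphi)$, and
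$$\gamma(\mathcal F,\varphi)=\inf_\mu\max_{f\in\mathcal F}I(f;\mu,\varphi).$$

Measures denoted by $\mu$ or $\pi$ are nonrandom and give positive mass to every point. For $\varphi_q=4^q\rho^2$, the functional $\gamma$ is a form of the Fernique–Talagrand functional of $\rho$; see Liu [11] and Zadik [22]. Jensen's inequality gives
$$h_q(f;\mu,L\varphi)\le L\,h_q(f;\mu,\varphi)\quad\text{for }L\ge1.\tag{2}$$

Our first result is a majorizing measure theorem for martingales.

**Theorem 1.** *Let $V_j(f)$, $j\le n$, be integrable martingale differences indexed by a finite set $\mathcal F$.*

(a) *For every nonrandom scale $\varphi$ with $P(\Phi\ge\varphi)>0$,*
$$P(\Phi\ge\varphi)\,\gamma(\mathcal F,\varphi)\preceq E\max_fS_n(f).$$

(b) *For every $\mu$,*
$$E\max_fS_n(f)\preceq E\max_fI(f;\mu,\Phi).$$

(c) *If each $V_j$ is independent of $\mathcal E_{j-1}$, then $E\max_fI(f;\mu,\Phi)\preceq E\operatorname{osc}_{\mathcal F}S_n$ for some $\mu$.*

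*In particular, if $\varphi\le\Phi\le L\varphi$ almost surely for a nonrandom scale $\varphi$ and a constant $L\ge1$, then*
$$\gamma(\mathcal F,\varphi)\preceq E\max_fS_n(f)\preceq L\,\gamma(\mathcal F,\varphi).$$

*Remark* 1. For Rademacher sums $\Phi$ is nonrandom, and the last assertion is a form of the Bednorz–Latała theorem; compare Theorem 2.1 of [12]. In Theorem 1 the differences may be asymmetric and heavy tailed, and only their total variation $\Phi$ at time $n$ is constrained.

In (a) it is enough that the predictable half of $\Phi$ dominates $\varphi$. In (b) the other half cannot be omitted. Take independent uniform $U_j\in\{1,\dots,N\}$ and $V_j(A)=1_A(U_j)-n/N$, where $A$ ranges over the $n$-element subsets. The maximum is $n-n^2/N$, while the predictable half of $\Phi$ has $\gamma\le6n^2/N$.

The proof works for each prescribed law of the maximizing index. As in van Handel's treatment of subgaussian vectors [19], this gives a comparison of convex functionals.

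**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $S$ and $S'$ be the terminal values of two families as in Theorem 1, indexed by the same finite set and possibly defined on different filtered spaces. Suppose that $\Phi'\le\varphi\le\Phi$ almost surely for a nonrandom scale $\varphi$. Then*
$$E\max_f\,(S'(f)+a(f))\le E\max_f\,(CS(f)+a(f))\quad\text{for every }a:\mathcal F\to\mathbb R.$$
*If $S$ and $S'$ are sums of $\mathbb R^d$-valued martingale differences, and the hypothesis holds for the families $\langle t,S\rangle$ and $\langle t,S'\rangle$, $t\in\mathbb R^d$, then $EF(S')\le EF(CS)$ for every convex $F:\mathbb R^d\to\mathbb R$.*

Now let $\mathcal F$ be countable, and let $\{V_{nj}(f):j\le j(n),\ n\in\mathbb N\}$ be a martingale difference array with $E\|V_{nj}\|_{\mathcal F}^2<\infty$, where $\|\cdot\|_{\mathcal F}$ is the supremum norm. Write $S_n$ for the sum and $\Phi_n=(\Phi_{n,q})$ for the truncated variation of the $n$-th row. We say that the *uniform CLT* holds if $S_n$ converges weakly to a tight Gaussian element in the space of bounded functions on $\mathcal F$.

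**Theorem 3.** *Let $\mathcal F$ be countable. Suppose that*
$$\sum_{j}E\|V_{nj}\|_{\mathcal F}^2\,1\{\|V_{nj}\|_{\mathcal F}>\eta\}\to0\quad\text{for every }\eta>0,\tag{3}$$
*and that $\sum_jE_{n,j-1}V_{nj}(f)V_{nj}(g)$ converges in probability to a constant for all $f,g$. Consider the following two conditions. There is a totally bounded pseudometric $\rho$ on $\mathcal F$ such that*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\Big[1\wedge\sup_{\rho(f,g)\le\delta}\Phi_{n,0}(f,g)\Big]=0.\tag{4}$$
*With $\mathcal G$ ranging over the finite subsets of $\mathcal F$ and $\mu$ over the measures on $\mathcal G$,*
$$\lim_{r\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal G}\ \inf_\mu E\Big[1\wedge\max_{f\in\mathcal G}I_r(f;\mu,\Phi_n)\Big]=0.\tag{5}$$
*Then (4) and (5) imply the uniform CLT. They are equivalent to it in each of the following cases:*

(i) *there are nonrandom scales $\varphi_n$ and a constant $L\ge1$ with $P(\varphi_n\le\Phi_n\le L\varphi_n)\to1$;*

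(ii) *each $V_{nj}$ is independent of $\mathcal E_{n,j-1}$.*

*Remark* 2. Hypothesis (i) is a two-sided, truncated analogue of the conditional variance condition of [2]. Under it, $\Phi_n$ can be replaced by $\varphi_n$ in (4) and (5), so the criterion is nonrandom.

Suppose that $V_{nj}(f)=\xi_{nj}b_{nj}(f)$ with $b_{nj}$ predictable, $|\xi_{nj}|\le K$ and $E_{n,j-1}\xi_{nj}^2\ge1$. Then $\Phi_{n,q}(f,g)$ is within a factor $2K^2$ of $\sum_j\psi(2^q(b_{nj}(f)-b_{nj}(g)))$, and (i) concerns only the $b_{nj}$.

By case (ii), conditions (4) and (5) hold for the empirical process of every countable Donsker class with square integrable envelope. They therefore hold for every array on the same probability space whose truncated variations are at most a constant times those of that process.

*Remark* 3. Some hypothesis is needed for the converse. Let $\mathcal F=\mathbb N$ index independent simple random walks with $n$ steps of size $1/n$, each stopped on reaching $\pm2/n$. The uniform CLT holds with limit zero.

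If $|\mathcal G|=N$, at least $N/2$ points have $\mu$-mass at most $2/N$. For large $N$, with probability at least $1/2$ one of these walks $f$ is never stopped. For $n\le2^q<2n$ we then have $\Phi_{n,q}(f,g)\ge n/4$ for all $g\ne f$, and hence $2^{-q}h_q(f;\mu,\Phi_n)\ge1/10$. Thus (5) fails.

The theorems rest on three propositions about a finite set $\mathcal F$. Write $D(\nu|\mu)$ for relative entropy. We use Gibbs' variational formula
$$\log\int e^F\,d\mu=\max_\nu\Big\{\int F\,d\nu-D(\nu|\mu)\Big\},\tag{6}$$
which gives
$$h_q(f;\mu,\varphi)=\min_\nu\Big\{\int\varphi_q(f,g)\,\nu(dg)+D(\nu|\mu)\Big\}.\tag{7}$$

By *nested partitions* we mean partitions $(\mathcal A_q)_{q\in\mathbb Z}$ of $\mathcal F$ such that $\mathcal A_{q+1}$ refines $\mathcal A_q$ and $\mathcal A_q=\{\mathcal F\}$ for all sufficiently negative $q$. Given these partitions, a measure $\pi$, and a probability measure $p$ with positive weights, put
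$$D_q(p)=\sum_{A\in\mathcal A_q}p(A)\log\frac{p(A)}{\pi(A)},\qquad W_q(p,\kappa)=\sum_{A\in\mathcal A_q}\frac1{p(A)}\sum_{f,g\in A}p(f)p(g)\kappa(f,g).$$

**Proposition 1.** *For every $\pi$ and all nested partitions, there is an $\mathcal E_n$-measurable random probability measure $p$ with positive weights such that $Ep=\pi$ and*
$$E\sum_q2^{-q}\big[D_q(p)+W_q(p,\Phi_q)\big]\preceq E\int S_n\,dp.$$

**Proposition 2.** *Let $\varphi$ be a nonrandom scale with $\sum_q2^{-q}\max\varphi_q<\infty$. For every $\pi$ there are nested partitions such that every random probability measure $p$ with positive weights and $Ep=\pi$ satisfies*
$$\int I(f;\pi,\varphi)\,\pi(df)\preceq E\sum_q2^{-q}\big[D_q(p)+W_q(p,\varphi_q)\big].$$

**Proposition 3.** *Fix $\mu$ and $r\in\mathbb Z$. There are bounded random variables $\zeta_k$, with $E\zeta_n\le0$ and $E\max_k(\zeta_k^+)^2\preceq1$, for which the following holds almost surely. For all $k\le n$, $f\in\mathcal F$ and probability measures $(\nu_q)_{q\in\mathbb Z}$ with $\nu_q=\nu_r$ for $q<r$,*
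$$S_k(f)-\int S_k\,d\nu_r-2^{-r}\zeta_k\preceq\sum_{q\in\mathbb Z}2^{-q}\int\Phi_q^{(k)}(f,g)\,\nu_q(dg)+\sum_{q\ge r}2^{-q}D(\nu_q|\mu).$$

The measure in Proposition 1 is built by a multiscale variant of Eldan's stochastic localization [8]. The partitions in Proposition 2 are entropy constrained quantizers in the sense of Chou *et al.* [7]. The use of a prescribed law, followed by duality, comes from Liu [11] and Liu and Zadik [12]. Chaining through (6) is in the spirit of Audibert and Bousquet [1].

Remark 1 of [2] asks about removing the stratifications in Ossiander's argument [14]. In Proposition 3 each link is simply clipped at a nonrandom level, and all that remains of the stratification is the numerical Lemma 6.

## 2. Proofs of Theorems 1 and 2

**Lemma 1.** *Let $\varphi$ be a scale on a finite set $\mathcal F$. For every $\mu$,*
$$1\wedge\varphi_q(f,g)\le4\big(h_q(f;\mu,\varphi)+h_q(g;\mu,\varphi)\big),\tag{8}$$
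*and so $1\wedge\varphi_q\le2^{q+3}\gamma(\mathcal F,\varphi)$. For every partition $\mathcal F_1,\dots,\mathcal F_N$ of $\mathcal F$ there is $\mu$ such that, for all $r$,*
$$\max_fI_r(f;\mu,\varphi)\le2\max_i\gamma(\mathcal F_i,\varphi)+2^{1-r}\log N.\tag{9}$$

*Proof.* Since $1\wedge x\le2(1-e^{-x})$, we have $\int(1\wedge\varphi_q(f,\cdot))\,d\mu\le2h_q(f;\mu,\varphi)$. Integrating
$$1\wedge\varphi_q(f,g)\le2\big(1\wedge\varphi_q(f,\cdot)\big)+2\big(1\wedge\varphi_q(g,\cdot)\big)$$
gives (8).

Choose $\mu_i$ on $\mathcal F_i$ with $\max_{\mathcal F_i}I(\cdot\,;\mu_i,\varphi)\le2\gamma(\mathcal F_i,\varphi)$. This is possible also when $\gamma(\mathcal F_i,\varphi)=0$, because then $\varphi$ vanishes on $\mathcal F_i$ by (8). The measure $N^{-1}\sum_i\mu_i$ satisfies (9). $\square$

*Proof of Theorem 1* (a). Let $\alpha=P(\Phi\ge\varphi)$. Since $\alpha>0$, (1) shows that $B=\sum_q2^{-q}\max\varphi_q$ is finite.

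Take $m$ independent copies of the martingale with its filtration. Reveal all their initial $\sigma$-fields at time zero, and run the copies in succession. Multiply the differences of the $l$-th copy by the indicator that $\{\Phi\ge\varphi\}$ failed in every earlier copy. The resulting martingale has terminal value $\tilde S$, and its truncated variation dominates $\varphi$ outside an event of probability $(1-\alpha)^m$. Moreover,
$$E\max_f\tilde S(f)\le\sum_{l=1}^m(1-\alpha)^{l-1}E\max_fS_n(f)\le\alpha^{-1}E\max_fS_n(f).$$
Apply Proposition 1 to this martingale, with the partitions of Proposition 2. Since $W_q(p,\varphi_q)\le\max\varphi_q$, we obtain
$$\int I(f;\pi,\varphi)\,\pi(df)\preceq\alpha^{-1}E\max_fS_n(f)+B(1-\alpha)^m.$$
Letting $m\to\infty$, the left side is at most $b=C\alpha^{-1}E\max_fS_n(f)$ for every $\pi$.

Suppose that $\gamma(\mathcal F,\varphi)>b'>b$. Since $I$ is convex in $\mu$, the set
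$$\mathcal C=\{x\in\mathbb R^{\mathcal F}:x\ge I(\cdot\,;\mu,\varphi)\text{ for some }\mu\}$$
is convex. It is disjoint from the open convex set $\{x:\max x<b'\}$. By separation, some probability measure $\nu$ satisfies $\int x\,d\nu\ge b'$ on $\mathcal C$. The elements of $\mathcal C$ are nonnegative, so mixing $\nu$ with a little of the uniform measure gives a $\pi$ with $\int x\,d\pi>b$ on $\mathcal C$. Taking $x=I(\cdot\,;\pi,\varphi)$ gives a contradiction. $\square$

*Proof of Theorem 1* (b). Let $\tau$ be any random element of $\mathcal F$. Apply Proposition 3 at $f=\tau$, with $\nu_r=\mu$ and with $\nu_q$ the minimizer in (7) for $h_q(\tau;\mu,\Phi)$ when $q>r$. Taking expectations,
$$ES_n(\tau)\preceq EI(\tau;\mu,\Phi)+E\sum_{q\le r}2^{-q}\max\Phi_q.$$
By (1), the last series taken over all $q$ is integrable. Letting $r\to-\infty$ gives
$$ES_n(\tau)\preceq EI(\tau;\mu,\Phi).\tag{10}$$
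This proves (b). The final assertion of the theorem follows from (a), (b) and (2). $\square$

Part (c) follows from the next lemma on taking $N=1$ and letting $r\to-\infty$.

**Lemma 2.** *Suppose that each $V_j$ is independent of $\mathcal E_{j-1}$. Let $\mathcal F_1,\dots,\mathcal F_N$ be a partition of $\mathcal F$, and put $w=E\max_i\operatorname{osc}_{\mathcal F_i}S_n$. There is $\mu$ such that, for all $r$,*
$$E\max_fI_r(f;\mu,\Phi)\preceq w+2^{-r}\log N.$$

*Proof.* Write $\Phi=\hat\varphi+\bar\varphi$, where $\hat\varphi_q=\sum_j\kappa_{jq}$ and $\bar\varphi=E\hat\varphi$. By Theorem 1(a) and (9), there is $\mu$ with
$$\max_fI_r(f;\mu,\bar\varphi)\preceq w+2^{-r}\log N.$$

Let $(V_j')$ be an independent copy of $(V_j)$. Define $\hat\varphi'$ from it in the same way, and put $\Theta=\hat\varphi+\hat\varphi'$. Given both samples, the Rademacher sum $\sum_j\varepsilon_jV_j+\sum_j\varepsilon_j'V_j'$ has nonrandom truncated variation $2\Theta$. Theorem 1(a), applied conditionally, and the symmetrization inequality give $E\max_i\gamma(\mathcal F_i,\Theta)\preceq w$. By (9), there is a random measure $\lambda$ with
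$$E\max_fI_r(f;\lambda,\Theta)\preceq w+2^{-r}\log N.$$
We may take $\lambda$ to be a Borel function of $\Theta$, by choosing each measure in the proof of (9) from a fixed list of those with positive rational weights.

For $a,b\in[0,1]$,
$$\tfrac12\big(e^{(a-2b)/4}+e^{(b-2a)/4}\big)=e^{-(a+b)/8}\cosh\frac{3(a-b)}8\le1.$$
Exchanging $V_j$ with $V_j'$ preserves $\lambda$ and the joint law of the samples. Averaging over all exchanges shows that
$$Z_q=\iint e^{(\hat\varphi_q-2\hat\varphi'_q)/4}\,d\lambda\,d\mu$$
satisfies $EZ_q\le1$, so $E\log Z_q\le0$.

Let $\tau$ be a function of $(V_j)$ that maximizes $I_r(\cdot\,;\mu,\Phi)$. Let $\nu_q$ and $\lambda_q$ be the minimizers in (7) for $h_q(\tau;\mu,\bar\varphi)$ and $h_q(\tau;\lambda,\Theta)$. Two uses of the triangle inequality give
$$\hat\varphi_q(\tau,g)\le8\Theta_q(\tau,g')+8\hat\varphi_q'(\tau,g)+2(\hat\varphi_q-2\hat\varphi_q')(g',g).$$
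Integrate with respect to $\lambda_q(dg')\nu_q(dg)$, and bound the last term by (6). Since $(\tau,\nu_q)$ is independent of $(V_j')$, the term $\hat\varphi'_q(\tau,g)$ can be replaced by $\bar\varphi_q(\tau,g)$ in expectation. Hence
$$E\int\hat\varphi_q(\tau,g)\,\nu_q(dg)\le8Eh_q(\tau;\lambda,\Theta)+8Eh_q(\tau;\mu,\bar\varphi).$$
By (7), $Eh_q(\tau;\mu,\Phi)\le8Eh_q(\tau;\lambda,\Theta)+9Eh_q(\tau;\mu,\bar\varphi)$. Multiply by $2^{-q}$ and sum over $q\ge r$. $\square$

*Proof of Theorem 2.* Let $\tau$ maximize $S'+a$, let $\pi$ be its law, and restrict both families to the support of $\pi$. By (10) and Propositions 1 and 2, there is a random measure $p$ with $Ep=\pi$ and
$$ES'(\tau)\preceq\int I(f;\pi,\varphi)\,\pi(df)\preceq E\int S\,dp.$$
Since $Ea(\tau)=E\int a\,dp$, we get
$$E\max_f(S'(f)+a(f))\le E\int(CS+a)\,dp\le E\max_f(CS(f)+a(f)).$$
A convex function on $\mathbb R^d$ is an increasing limit of maxima of finitely many affine functions. The second assertion follows by monotone convergence. $\square$

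## 3. Proof of Theorem 3

The finite dimensional distributions of $S_n$ converge to Gaussian laws by the martingale CLT; see Corollary 3.1 of Hall and Heyde [9]. By Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner [18], the uniform CLT therefore holds if and only if, for some totally bounded $\rho$,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E[1\wedge\omega_n(\delta)]=0,\qquad\omega_n(\delta)=\sup_{\rho(f,g)\le\delta}|S_n(f)-S_n(g)|.\tag{11}$$
Condition (3) also implies $m_n=E\max_j\|V_{nj}\|_{\mathcal F}\to0$.

*Proof of sufficiency.* Fix $r\ge0$. Considering $|x|\le2^{-r}$ and $|x|>2^{-r}$ separately, we find
$$\sum_{q<r}2^{-q}\psi(2^qx)\le2^{1-r}\psi(2^rx)+3|x|\,1\{|x|>2^{-r}\}.$$
Put $y_{nj}=\|V_{nj}\|_{\mathcal F}1\{\|V_{nj}\|_{\mathcal F}>2^{-r-1}\}$ and $\chi_n=\sum_j(y_{nj}+E_{n,j-1}y_{nj})$. Then $E\chi_n\to0$ by (3), and
$$\sum_{q<r}2^{-q}\Phi_{n,q}\le2^{1-r}\Phi_{n,r}+6\chi_n.\tag{12}$$

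Let $\mathcal G$ be finite, let $\mu$ be a measure on it, and let $\nu_q^f$ be the minimizer in (7) for $h_q(f;\mu,\Phi_n)$. Apply Proposition 3 to $(V_{nj})$ at $f$ with the measures $\nu_q^f$, $q\ge r$. Apply it to $(-V_{nj})$ at $g$, with $\nu_r^f$ at level $r$ and $\nu_q^g$ at the levels $q>r$. When the two inequalities are added, the terms $\int S_n\,d\nu_r^f$ cancel. Using (12) and
$$\Phi_{n,r}(g,\cdot)\le2\Phi_{n,r}(f,\cdot)+2\cdot4^r\Phi_{n,0}(f,g),$$
we obtain, for all $f,g\in\mathcal G$,
$$S_n(f)-S_n(g)\preceq\max_{\mathcal G}I_r(\cdot\,;\mu,\Phi_n)+2^r\Phi_{n,0}(f,g)+\chi_n+2^{-r}\xi,$$
where $\xi\ge0$ does not depend on $f,g$, and $E\xi\preceq1$.

Take the maximum over $\rho(f,g)\le\delta$, truncate at one, and take expectations. Minimize over $\mu$ and let $\mathcal G\uparrow\mathcal F$. Letting $n\to\infty$, then $\delta\downarrow0$, and then $r\to\infty$ gives (11). $\square$

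In case (i), the following lemma lets us pass from convergence in probability to expectations.

**Lemma 3.** *In the setting of Theorem 1, let $\varphi$ be a nonrandom scale with $\gamma=\gamma(\mathcal F,\varphi)<\infty$, and let $L\ge1$. There is $\xi\ge0$ with $E\xi^2\preceq1$ such that, almost surely,*
$$\operatorname{osc}_{\mathcal F}S_k\preceq\gamma(L+\xi)\quad\text{whenever }\Phi^{(k)}\le L\varphi.$$

*Proof.* If $\gamma=0$, then $\varphi=0$ and the assertion is clear. Otherwise choose $\mu$ with $\max I(\cdot\,;\mu,\varphi)\le2\gamma$, and $r$ with $32\gamma\le2^{-r}<64\gamma$. For $q\le r$ the right side of (8) is at most $1/2$, so it bounds $\varphi_q(f,g)$ itself. Hence $\sum_{q\le r}2^{-q}\varphi_q(f,g)\le16\gamma$. Apply Proposition 3 to $(V_j)$ and $(-V_j)$, with $\nu_r=\mu$ and with the minimizers for $h_q(f;\mu,\varphi)$ when $q>r$. $\square$

*Proof of necessity in case* (i). Assume (11) and fix $\epsilon>0$. Put
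$$A_n=\{\varphi_n\le\Phi_n\le L\varphi_n\},\qquad B_n=A_n^c\cup\{\omega_n(\delta)>\epsilon\}.$$
Let $\mathcal G$ be finite with $\rho$-diameter at most $\delta$, and write $\gamma=\gamma(\mathcal G,\varphi_n)$. By (1), this is finite once $P(A_n)>0$.

Stop the $n$-th row at the first $k$ for which $\Phi_n^{(k)}\le L\varphi_n$ fails, and call the stopped sum $\tilde S$. On $A_n$ the sum and its truncated variation are unchanged, so $\operatorname{osc}_{\mathcal G}\tilde S\le\epsilon$ outside $B_n$. Lemma 3, used one step before the last, gives almost surely
$$\operatorname{osc}_{\mathcal G}\tilde S\preceq\gamma(L+\xi)+\max_j\|V_{nj}\|_{\mathcal F}.$$
By Theorem 1(a) and the Cauchy–Schwarz inequality,
$$P(A_n)\gamma\preceq E\operatorname{osc}_{\mathcal G}\tilde S\preceq\epsilon+m_n+L\gamma P(B_n)^{1/2}.$$
By (11), we can choose $\delta$ and $n_0$, independent of $\mathcal G$, so that the last term is absorbed by the left side and $m_n\le\epsilon$ for $n\ge n_0$. Thus $\gamma(\mathcal G,\varphi_n)\preceq\epsilon$ for all such $\mathcal G$ and $n$.

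Two-point sets and Lemma 1 give $1\wedge\varphi_{n,0}(f,g)\preceq\epsilon$ when $\rho(f,g)\le\delta$. This proves (4). Next partition $\mathcal F$ into $N$ sets of diameter at most $\delta$. By (9) and (2), every finite $\mathcal G$ carries a measure $\mu$ with
$$\max_{\mathcal G}I_r(\cdot\,;\mu,\Phi_n)\preceq L(\epsilon+2^{-r}\log N)\quad\text{on }A_n.$$
Letting $n\to\infty$, then $r\to\infty$, and then $\epsilon\downarrow0$ proves (5). $\square$

*Proof of necessity in case* (ii). We use the Hoffmann-Jørgensen inequality, Proposition A.1.5 of [18]. It gives an absolute $c>0$ such that, for independent centered processes $X_j$,
$$P\Big(\Big\|\sum_jX_j\Big\|>\epsilon\Big)\le c\quad\text{implies}\quad E\Big\|\sum_jX_j\Big\|\preceq\epsilon+E\max_j\|X_j\|.$$
Together with (11) and $m_n\to0$, this yields $\lim_{\delta\downarrow0}\limsup_nE\omega_n(\delta)=0$. Lemma 2, with a finite partition into sets of diameter at most $\delta$, now gives (5).

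Write $\Phi_n=\hat\varphi+\bar\varphi$ as in Lemma 2. Khintchine's inequality and symmetrization give
$$E\sup_{\rho(f,g)\le\delta}\hat\varphi_0(f,g)^{1/2}\preceq E\omega_n(\delta).$$
Theorem 1(a) and Lemma 1, applied to two-point sets, give $1\wedge\bar\varphi_0(f,g)\preceq E\omega_n(\delta)$ when $\rho(f,g)\le\delta$. This proves (4) and completes the proof of Theorem 3. $\square$

## 4. Proof of Proposition 1

We move the measure $\pi$ one step at a time. The next lemma chooses a step whose gain pays for both terms of the proposition at all levels.

For a probability measure $p$ with positive weights, let $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ be the inner product and norm of $L_2(p)$. Let $P_q$ be conditional expectation under $p$ given $\mathcal A_q$. When $\int u\,dp=0$, put $Q_p(u)=\sum_q2^{-q}\|P_qu\|_p^2$.

**Lemma 4.** *For $x\in\mathbb R^{\mathcal F}$, let $\kappa_q^x(f,g)=\psi(2^q(x(f)-x(g)))$. There is a Borel map $u=u(p,x)\in[-1,1]^{\mathcal F}$ with $\int u\,dp=0$ such that*
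$$Q_p(u)\le\langle u,x\rangle_p,\qquad\sum_q2^{-q}W_q(p,\kappa_q^x)\le18\langle u,x\rangle_p.$$

*Proof.* Let $u$ maximize $\langle u,x\rangle_p-\frac12Q_p(u)$ on the compact convex set $\{|u|\le1,\ \int u\,dp=0\}$. The measurable maximum theorem gives a Borel choice. Put $d_l=(P_l-P_{l-1})u$ and $y=\sum_l2^{1-l}d_l$. Only finitely many $d_l$ are nonzero. By orthogonality,
$$Q_p(u)=\sum_l2^{1-l}\|d_l\|_p^2=\langle u,y\rangle_p$$
and
$$\sum_q2^q\|y-P_qy\|_p^2=\sum_l2^l4^{1-l}\|d_l\|_p^2=2Q_p(u).\tag{13}$$
The first order condition for the maximum is $\langle v-u,x-y\rangle_p\le0$ for every admissible $v$.

Let $z=x-y-c$, where $c$ is a median of $x-y$ under $p$. Since $|p(z>0)-p(z<0)|\le p(z=0)$, there is an admissible $v$ with $vz=|z|$. Hence
$$\langle u,x\rangle_p=Q_p(u)+\langle u,x-y\rangle_p\ge Q_p(u)+\int|z|\,dp.\tag{14}$$
This proves the first inequality.

By (1), $\sqrt\psi$ is subadditive, so
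$$\kappa_q^x(f,g)\le3\cdot4^q(y(f)-y(g))^2+3\psi(2^qz(f))+3\psi(2^qz(g)).$$
Therefore $W_q(p,\kappa_q^x)\le6\cdot4^q\|y-P_qy\|_p^2+6\int\psi(2^qz)\,dp$. Summing with (1) and (13), we get
$$\sum_q2^{-q}W_q(p,\kappa_q^x)\le12Q_p(u)+18\int|z|\,dp.$$
The second inequality now follows from (14). $\square$

*Proof of Proposition 1.* Put $p_0=\pi$, and define recursively
$$u_j=u(p_{j-1},V_j),\qquad w_j=\tfrac14(u_j-E_{j-1}u_j),\qquad p_j=(1+w_j)p_{j-1}.$$
Then $|w_j|\le1/2$, $\int w_j\,dp_{j-1}=0$ and $E_{j-1}w_j=0$. Thus $(p_j)$ is a martingale of probability measures with positive weights. Take $p=p_n$. Since $E_{j-1}V_j=0$,
$$G:=E\int S_n\,dp_n=\sum_jE\int V_j\,dp_j=\frac14\sum_jE\langle u_j,V_j\rangle_{p_{j-1}}.\tag{15}$$

The martingale property and $\log t\le t-1$ give
$$E_{j-1}D_q(p_j)-D_q(p_{j-1})=E_{j-1}\sum_{A\in\mathcal A_q}p_j(A)\log\frac{p_j(A)}{p_{j-1}(A)}\le E_{j-1}\|P_qw_j\|_{p_{j-1}}^2,$$
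where $P_q$ is taken under $p_{j-1}$. Centering decreases second moments, so $E_{j-1}Q_{p_{j-1}}(w_j)\le\frac1{16}E_{j-1}Q_{p_{j-1}}(u_j)$. Lemma 4 and (15) yield
$$E\sum_q2^{-q}D_q(p_n)\le G/4.$$

Next, if $\kappa(f,g)=\|F(f)-F(g)\|^2$ for a Hilbert space valued $F$, then
$$W_q(p,\kappa)=2\min_c\int\|F-c\|^2\,dp,$$
where $c$ ranges over the maps that are constant on each cell of $\mathcal A_q$. Hence $W_q$ is concave, increasing and positively homogeneous in $p$. It is also linear in $\kappa$. The conditional Jensen inequality gives
$$EW_q(p_n,E_{j-1}\kappa_{jq})\le EW_q(p_{j-1},E_{j-1}\kappa_{jq})=EW_q(p_{j-1},\kappa_{jq}).$$
Since $p_j\le\frac32p_{j-1}$, it also gives
$$EW_q(p_n,\kappa_{jq})\le EW_q(p_j,\kappa_{jq})\le\tfrac32EW_q(p_{j-1},\kappa_{jq}).$$
Sum over $j$ and $q$. By Lemma 4 and (15),
$$E\sum_q2^{-q}W_q(p_n,\Phi_q)\le180\,G.\qquad\square$$

## 5. Proof of Proposition 2

Choose Hilbert space valued maps $\Psi_q$, all vanishing at one fixed point of $\mathcal F$, such that
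$$\|\Psi_q(f)-\Psi_q(g)\|^2=2^{-q}\varphi_q(f,g).$$
Let $\Psi^k=(\Psi_q)_{q\le k}$. By the summability hypothesis, this takes values in the Hilbert direct sum. For a partition $\mathcal A$ with Shannon entropy $H(\mathcal A)$ under $\pi$, define the cost
$$c_k(\mathcal A)=2^{-k}H(\mathcal A)+\int\|\Psi^k-E_\pi(\Psi^k|\mathcal A)\|^2\,d\pi.$$

There is $k_0$ such that the trivial partition minimizes $c_k$ for all $k\le k_0$. For these $k$ put $\mathcal A_k=\{\mathcal F\}$. For $k>k_0$, let $\mathcal A_k$ minimize $c_k$ among the refinements of $\mathcal A_{k-1}$. Comparison with the partition into points gives $c_k(\mathcal A_k)\le2^{-k}\log|\mathcal F|$. The partitions stabilize, so every $\Psi_q$ is constant on the cells of $\mathcal A_k$ for large $k$.

Write $H_k=H(\mathcal A_k)$ and $\pi_A=\pi(\,\cdot\,|A)$.

**Lemma 5.** *There is an absolute constant $C_0$ such that, for every $k$, every $A\in\mathcal A_k$ and every probability measure $\nu$ on $A$,*
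$$\Big\|\int\Psi^k\,d\nu-\int\Psi^k\,d\pi_A\Big\|^2\le C_02^{-k}D(\nu|\pi_A).$$

*Proof.* Write $m_B=\int\Psi^k\,d\pi_B$. Let $B\subset A$ have $b=\pi_A(B)\in(0,1)$. Splitting $A$ into $B$ and $A\setminus B$ raises the entropy by at most $\pi(A)b\log(e/b)$. It lowers the second term of $c_k$ by at least $\pi(A)b\|m_B-m_A\|^2$. Minimality gives
$$\|m_B-m_A\|^2\le2^{-k}\log(e/b).$$

Let $Y=\langle\Psi^k-m_A,v\rangle$ for a unit vector $v$. Taking $B=A\cap\{\pm Y>y\}$ shows that $\pi_A(|Y|>y)\le2e\exp(-2^ky^2)$ for $y>0$. A centered variable with this tail bound satisfies
$$\log\int e^{\theta Y}\,d\pi_A\le C2^{-k}\theta^2\quad\text{for all }\theta;$$
see Proposition 2.5.2 of Vershynin [20]. By (6), $\theta\int Y\,d\nu\le D(\nu|\pi_A)+C2^{-k}\theta^2$. Optimizing over $\theta$ and $v$ proves the lemma. $\square$

*Proof of Proposition 2.* Let $\tau$ have conditional law $p$ given $p$, so that $\tau$ has law $\pi$. Let $U_k$ be the cell of $\mathcal A_k$ containing $\tau$. We regard functions on $\mathcal F$ as random variables by evaluating them at $\tau$, and write $\|\cdot\|_2$ for the $L_2$ norm. Let $\Pi_k$ and $\Pi_k'$ be conditional expectation given $U_k$ and given $(U_k,p)$, respectively. Put
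$$R=\sum_q\|\Psi_q-\Pi_q\Psi_q\|_2^2=\frac12\sum_q2^{-q}W_q(\pi,\varphi_q)<\infty,$$
$$R'=\sum_q\|\Psi_q-\Pi_q'\Psi_q\|_2^2=\frac12E\sum_q2^{-q}W_q(p,\varphi_q).$$

The inequality $c_k(\mathcal A_k)\le c_k(\mathcal A_{k-1})$ reads
$$2^{-k}(H_k-H_{k-1})\le\|(\Pi_k-\Pi_{k-1})\Psi^k\|_2^2.$$
Summing over $k$ and using $\varphi_q\le4\varphi_{q-1}$, we obtain
$$\frac12\sum_k2^{-k}H_k\le\sum_q\|\Psi_q-\Pi_{q-1}\Psi_q\|_2^2\le2R.\tag{16}$$
In (7), take $\nu=\pi_A$, where $f\in A\in\mathcal A_q$. This gives
$$\int I(f;\pi,\varphi)\,\pi(df)\le\sum_q2^{-q}\big[W_q(\pi,\varphi_q)+H_q\big]\le6R.\tag{17}$$

It remains to bound $R$. Define
$$v_k=(\Pi_k-\Pi_{k-1})\Psi^{k-1},\qquad v_k'=(\Pi_k'-\Pi_{k-1}')\Psi^{k-1}.$$
Orthogonality of martingale differences gives $R=\sum_k\|v_k\|_2^2$ and $R'=\sum_k\|v_k'\|_2^2$.

**Claim 1.** *For all $k$ and all integers $m\ge1$,*
$$\|v_k\|_2\le\|v_k'\|_2+\big(C_02^{1-k}ED_{k+m}(p)\big)^{1/2}+\big(C_02^{-k-m}H_k\big)^{1/2}.$$

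*Proof.* Write $\Psi=\Psi^{k-1}$. We have $\|v_k\|_2^2=E\langle v_k,\Psi-\Pi_{k-1}\Psi\rangle$, and we decompose
$$\Psi-\Pi_{k-1}\Psi=(\Psi-\Pi'_{k-1}\Psi)+\Pi'_{k-1}(\Pi_{k+m}\Psi-\Pi_{k-1}\Psi)+\Pi'_{k-1}(\Psi-\Pi_{k+m}\Psi).$$
Since $v_k$ is a function of $U_k$, the first term contributes $E\langle v_k,v_k'\rangle\le\|v_k\|_2\|v_k'\|_2$.

On $\{U_{k-1}=A\}$, the second term equals $\int\Psi\,d\nu_A-\int\Psi\,d\pi_A$, where
$$\nu_A=\sum_{B\in\mathcal A_{k+m},\,B\subset A}\frac{p(B)}{p(A)}\,\pi_B.$$
Moreover,
$$\sum_{A\in\mathcal A_{k-1}}p(A)D(\nu_A|\pi_A)=D_{k+m}(p)-D_{k-1}(p)\le D_{k+m}(p).$$
By Lemma 5 at level $k-1$, the squared $L_2$ norm of the second term is at most $C_02^{1-k}ED_{k+m}(p)$.

For the third term, put $\eta=\Psi-\Pi_{k+m}\Psi$. Let $\tau'$ be a conditionally independent copy of $\tau$ given $(U_{k-1},p)$, and let $U'$ be its cell in $\mathcal A_k$. Then $\tau'$ has law $\pi$, and $v_k(\tau')$ is a function of $U'$. Therefore
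$$E\langle v_k,\Pi'_{k-1}\eta\rangle=E\langle v_k(\tau'),\eta(\tau)\rangle\le\|v_k\|_2\,\big\|E(\eta\,|\,U_{k+m},U')\big\|_2.$$
The map $\Psi$ is a coordinate projection of $\Psi^{k+m}$. We may thus apply Lemma 5 at level $k+m$ to the conditional law of $\tau$ given $(U_{k+m},U')$. The mean relative entropy that appears is the conditional mutual information of $\tau$ and $U'$ given $U_{k+m}$. It is at most the entropy of $U'$, which is $H_k$. Hence
$$\big\|E(\eta\,|\,U_{k+m},U')\big\|_2^2\le C_02^{-k-m}H_k.$$
Adding the three contributions proves the claim. $\square$

Square the inequality of Claim 1 and sum over $k$. By (16),
$$R\le3R'+3C_02^{m+1}E\sum_q2^{-q}D_q(p)+12C_02^{-m}R.$$
Choose $m$ with $12C_02^{-m}\le1/2$. Since $R$ is finite, the last term can be absorbed. Together with (17), this proves Proposition 2. $\square$

## 6. Proof of Proposition 3

Let $t_q(x)$ be the point of $[-2^{1-q},2^{1-q}]$ nearest to $x$.

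**Lemma 6.** *Let $x$ and $(x_q)_{q\in\mathbb Z}$ be real numbers with $x_q=x_r$ for $q<r$. Then*
$$\Big|x-x_r-\sum_{q\ge r}t_q(x_{q+1}-x_q)\Big|\le20\sum_{q\in\mathbb Z}2^{-q}\psi\big(2^q(x-x_q)\big).$$

*Proof.* The sum on the left may be taken over all $q$. If $|x-x_q|\le2^{-q}$ for all $q$, no term is clipped and the left side is zero.

Otherwise there is a least $b$ with $|x-x_b|>2^{-b}$. The terms with $q\le b-2$ are not clipped, and they add up to $x_{b-1}-x_r$. The left side is therefore at most
$$|x-x_{b-1}|+\sum_{q\ge b-1}2^{1-q}\le10\cdot2^{-b}.$$
Since $\psi(2^b(x-x_b))\ge1/2$, the lemma follows. $\square$

*Proof of Proposition 3.* We compute conditional expectations with regular conditional distributions of the vectors $V_j$, so that a single null set serves for all choices below. For $g,g'\in\mathcal F$, put
$$Y_{jq}=2^{q-2}t_q(V_j(g')-V_j(g)),\qquad N_{qk}(g,g')=\sum_{j\le k}(Y_{jq}-E_{j-1}Y_{jq}).$$
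Then $|Y_{jq}|\le1/2$ and $Y_{jq}^2\le\kappa_{jq}(g,g')$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process
$$Z_{qk}=\iint\exp\big(N_{qk}-\Phi_q^{(k)}\big)\,d\mu\,d\mu,\qquad0\le k\le n,$$
is a positive supermartingale starting at one. Thus $E\log Z_{qn}\le0$ and $P(\max_k\log Z_{qk}>y)\le e^{-y}$. Also $|\log Z_{qk}|\le3n$. It follows that
$$\zeta_k=4\sum_{q\ge r}2^{r-q}\log Z_{qk}$$
is bounded and has the required moments.

Let $(g_q)$ be points of $\mathcal F$ with $g_q=g_r$ for $q<r$. Apply Lemma 6 with $x=V_j(f)$ and $x_q=V_j(g_q)$, subtract conditional expectations, and sum over $j\le k$. This gives
$$S_k(f)-S_k(g_r)\le4\sum_{q\ge r}2^{-q}N_{qk}(g_q,g_{q+1})+20\sum_{q\in\mathbb Z}2^{-q}\Phi_q^{(k)}(f,g_q).$$
Integrate over independent points $g_q$ with laws $\nu_q$, $q\ge r$. By (6),
$$\iint N_{qk}\,d\nu_q\,d\nu_{q+1}\le\iint\Phi_q^{(k)}\,d\nu_q\,d\nu_{q+1}+D(\nu_q|\mu)+D(\nu_{q+1}|\mu)+\log Z_{qk}.$$
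Finally, $\Phi_q^{(k)}(g,g')\le2\Phi_q^{(k)}(f,g)+2\Phi_{q+1}^{(k)}(f,g')$. Substituting these two bounds proves the proposition. $\square$

## 7. Applications to stationary martingale differences

We use the setting of Section 4 of [2]. Let $\xi_j$ be the $j$-th shift of a two-sided stationary ergodic sequence with natural filtration $(\mathcal E_j)_{j\in\mathbb Z}$. Let $\mathcal F$ be a countable class such that each $f(\xi_0)$ is square integrable and $\mathcal E_0$-measurable, with $E_{-1}f(\xi_0)=0$. Put
$$M_n(f)=\sum_{j=1}^nf(\xi_j),\qquad\rho^2(f,g)=E(f(\xi_0)-g(\xi_0))^2,$$
and let $B(f,\epsilon)$ be the closed $\rho$-ball.

Theorem 3 of [2] assumes an upper bound for the ratio of conditional to unconditional variances. A lower bound for the same ratio forces a majorizing measure to exist at every large sample size, whether or not the CLT holds.

**Theorem 4.** *Suppose that $|f|\le1/2$ for all $f\in\mathcal F$, and that*
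$$\inf_{\rho(f,g)>0}\frac{E_{-1}(f(\xi_0)-g(\xi_0))^2}{\rho^2(f,g)}>0$$
*with positive probability. There are constants $K$ and $n_0$ such that, for $n\ge n_0$, every finite $\mathcal G\subset\mathcal F$ carries a measure $\mu$ with*
$$\max_{f\in\mathcal G}\int_0^1\min\Big\{\Big(n\log\frac1{\mu(B(f,\epsilon))}\Big)^{1/2},\ n\epsilon\Big\}\,d\epsilon\le K\Big(1+E\max_{f\in\mathcal G}M_n(f)\Big).$$

*Proof.* Let $\varphi_q=4^{q\wedge0}n\rho^2$. For $|x|\le1$ we have $\psi(2^qx)\ge4^{q\wedge0}x^2/2$. By the ergodic theorem, there is $c\in(0,1]$ such that $P(\Phi\ge c\varphi)\ge1/2$ for large $n$. Theorem 1(a) and (2) give
$$b:=1+\gamma(\mathcal G,\varphi)\preceq1+c^{-1}E\max_{\mathcal G}M_n.$$

Choose $\mu$ with $\max I(\cdot\,;\mu,\varphi)\le b$, and $r<0$ with $16b\le2^{-r}<32b$. By Lemma 1, $\sqrt n\,\rho\le2^{-r}$ on $\mathcal G$. Fix $f$ and write
$$h_q=h_q(f;\mu,\varphi),\qquad s_q=2^{-q}(h_q+1)^{1/2},\qquad\ell(s)=-\log\mu\big(B(f,s/\sqrt n)\big).$$
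Since $h_q\le h_{q+1}\le4h_q$, the sequence $(s_q)$ is nonincreasing. Also $\ell(s_r)=0$. For $q\le0$ we have $e^{-h_q}\le e^{-\ell(s_q)}+e^{-h_q-1}$, so $\ell(s_q)\le h_q+1$. Therefore
$$\int_0^\infty\min\{\ell(s)^{1/2},s\}\,ds\le s_0^2+\sum_{q=r}^{-1}s_q(h_{q+1}+1)^{1/2}\preceq\sum_{q=r}^02^{-q}(h_q+1)\preceq b.$$
The substitution $s=\sqrt n\,\epsilon$ completes the proof. $\square$

*Remark* 4. Condition (5) is easy to check from brackets. We illustrate this with a bracketing CLT of the type proved by Nishiyama [13], where the conditional variance bound is imposed on the brackets themselves.

Suppose that $\mathcal F$ has a square integrable envelope. For $i\ge0$, let $\mathcal P_i$ be a partition of $\mathcal F$ into at most $N_i$ sets, with $N_i$ nondecreasing. Put $a_i=(1+\log N_i)^{1/2}$ and $\Delta_A=\sup_{f,g\in A}|f-g|$, and assume that
$$\sum_i2^{-i}a_i<\infty,\qquad\Lambda=\sup_i4^iE\max_{A\in\mathcal P_i}E_{-1}\Delta_A^2(\xi_0)<\infty.$$
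The array $V_{nj}(f)=n^{-1/2}f(\xi_j)$ satisfies the standing assumptions of Theorem 3. The ergodic theorem gives (4) for the pseudometric $\sum_i2^{-i}1\{\mathcal P_i\text{ separates }f\text{ and }g\}$.

For large $q$, define $i=i(q)$ by $2^ia_i\le2^q<2^{i+1}a_{i+1}$. Given a finite $\mathcal G$, let $\mu_q$ give equal mass to the cells of $\mathcal P_i$ that meet $\mathcal G$, and put $\mu=\sum_{q\ge r}2^{r-q-1}\mu_q$. The variables $y_j(A)=\psi(2^qn^{-1/2}\Delta_A(\xi_j))$ lie in $[0,1]$, so $E\exp\sum_j(y_j(A)-2E_{j-1}y_j(A))\le1$. Hence
$$E\max_{A\in\mathcal P_i}\sum_j\big(y_j(A)-2E_{j-1}y_j(A)\big)\le\log N_i,$$
and restricting the integral in Definition 2 to the cell of $f$ gives
$$E\max_{f\in\mathcal G}h_q(f;\mu,\Phi_n)\le(q-r+1)+2a_i^2+3\Lambda4^{q-i}.$$
Finally, $\sum_{q\ge r}2^{-q}(q-r+1)=2^{2-r}$ and
$$\sum_{q:\,i(q)=i}\big(2^{-q}a_i^2+2^q4^{-i}\big)\preceq2^{-i}a_{i+1}.$$
Thus (5) holds, and the uniform CLT follows from Theorem 3.

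## References

[1] J.-Y. Audibert and O. Bousquet, *Combining PAC-Bayesian and generic chaining bounds*, J. Mach. Learn. Res. **8** (2007), 863–889.

[2] J. Bae, D. Jun, and S. Levental, *The second central limit theorem for martingale difference arrays*, Bull. Korean Math. Soc. **51** (2014), no. 2, 317–328.

[3] W. Bednorz and R. Latała, *On the boundedness of Bernoulli processes*, Ann. of Math. (2) **180** (2014), no. 3, 1167–1203.

[4] W. Bednorz and R. Martynek, *The suprema of infinitely divisible processes*, Ann. Probab. **50** (2022), no. 1, 397–417.

[5] W. Bednorz, R. Martynek, and R. Meller, *A short proof of the Bernoulli decomposition theorem*, arXiv:2609.21476, 2026.

[6] A. Block, Y. Dagan, and A. Rakhlin, *Majorizing measures, sequential complexities, and online learning*, Conference on Learning Theory, 2021; arXiv:2102.01729.

[7] P. A. Chou, T. Lookabaugh, and R. M. Gray, *Entropy-constrained vector quantization*, IEEE Trans. Acoust. Speech Signal Process. **37** (1989), no. 1, 31–42.

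[8] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. **23** (2013), no. 2, 532–569.

[9] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[10] S. Levental, *A uniform CLT for uniformly bounded families of martingale differences*, J. Theoret. Probab. **2** (1989), no. 3, 271–287.

[11] J. Liu, *Simple and sharp generalization bounds via lifting*, arXiv:2508.18682, 2025.

[12] J. Liu and I. Zadik, *A Bayesian proof of the Bernoulli theorem*, arXiv:2608.11031, 2026.

[13] Y. Nishiyama, *Weak convergence of some classes of martingales with jumps*, Ann. Probab. **28** (2000), no. 2, 685–712.

[14] M. Ossiander, *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probab. **15** (1987), no. 3, 897–919.

[15] R. Pathak and N. Zhivotovskiy, *A remark on the majorizing measures theorem for general processes*, arXiv:2606.03973, 2026.

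[16] M. Talagrand, *Regularity of Gaussian processes*, Acta Math. **159** (1987), 99–149.

[17] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed., Springer, Cham, 2021.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[19] R. van Handel, *On the subgaussian comparison theorem*, arXiv:2512.18588, 2025.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[21] I. S. Yaroslavtsev, *Burkholder–Davis–Gundy inequalities in UMD Banach spaces*, Comm. Math. Phys. **379** (2020), 417–459.

[22] I. Zadik, *A Bayesian proof and interpretation of Talagrand's majorizing measure theorem*, arXiv:2605.30321, 2026.
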